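# The Optimal Number of Subproblems for 0-1 Fractional Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider minimizing $cx/dx$ over a set $\Omega\subseteq\{0,1\}^n$ on which $dx>0$, where $c$ and $d$ are integer vectors with entries of absolute value at most $M$. Matsui, Saruwatari and Shigeno proved that Dinkelbach's algorithm solves $\mathrm O(\log(nM))$ linear subproblems, and Radzik's analysis gives $\log_2(nM)+\mathrm O(1)$. We give an algorithm, running in polynomial time apart from the subproblems, which solves at most $2\log_5(nM)+4\approx0.861\log_2(nM)+4$ of them. The leading constant is optimal when $M\le2^{\varepsilon_0n}$, for an absolute constant $\varepsilon_0>0$. In that range, every deterministic algorithm which accesses $\Omega$ only by linear optimization needs $2\log_5(nM)-\mathrm O(\sqrt{\log(nM)})$ subproblems, even if it may use arbitrary linear objective functions. For all $n\ge2$ and $M\ge1$, the optimal number for such algorithms, with unrestricted computation between subproblems, is $\Theta(\min\{n,\log(nM)\})$.

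## 1 0-1 Fractional Programming Problems

Many discrete optimization problems ask for the best ratio of two linear functions. Minimum ratio spanning trees and minimum cost-to-time ratio cycles are standard examples [13]. Such a problem is usually solved through a sequence of problems with linear objective functions. This paper asks how long that sequence has to be.

Given $c,d\in\mathbb Z^n$ and a nonempty set $\Omega$ on which $dx$ is positive, the problem is

$$\text{FP:}\quad\text{minimize }\ \frac{cx}{dx}\quad\text{subject to }\ x\in\Omega\subseteq\{0,1\}^n.$$

Put $C=\max\{\|c\|_\infty,1\}$ and $D=\max\{\|d\|_\infty,1\}$, and let $M\ge\max\{C,D\}$ be an integer. The customary subproblem is

$$\mathrm Q(\lambda):\quad\text{minimize }\ cx-\lambda dx\quad\text{subject to }\ x\in\Omega.$$

Its optimal value $z(\lambda)$ has the sign of $\lambda^*-\lambda$, where $\lambda^*$ is the optimal value of FP. Every optimal solution of $\mathrm Q(\lambda^*)$ solves FP.

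Dinkelbach's algorithm [6] takes as its next parameter $\lambda^{r+1}$ the ratio of an optimal solution $x^r$ of $\mathrm Q(\lambda^r)$. Matsui, Saruwatari and Shigeno [10] bounded its number of iterations by $\mathrm O(\log(nM))$. Radzik [12, 13] showed that $|z(\lambda^r)|\,dx^r$ falls by a factor of at least 4 in each iteration. This yields the bound $\log_4(n^2CD)+\mathrm O(1)\le\log_2(nM)+\mathrm O(1)$. He also obtained a bound of smaller order when $\log C$ is much larger than $\log(nD)$, and a bound polynomial in $n$ alone. Wang, Yang and Zhang [16] lowered the latter to $\mathrm O(n^2\log n)$.

There are other ways to choose the parameters. Megiddo's method [11] simulates an algorithm for the subproblem, so it does not treat the subproblem as a black box. The methods of [4, 9] use parameters on both sides of $\lambda^*$. So does the look-ahead method of Dadush, Koh, Natura and Végh [5], which needs $\mathrm O(n\log n)$ subproblems. Our algorithm shares with these the idea of stepping beyond Dinkelbach's parameter.

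Lower bounds for all algorithms have been studied in continuous root finding. Gross and Johnson [7] treated convex functions accessed by their values. Wang, Chen and Xia [15] found minimax error rates for concave functions with fixed slope bounds, and for the corresponding continuous fractional programs. In both works a query is a single number.

We allow more general queries. An algorithm knows $c$ and $d$ but not $\Omega$. To solve a *subproblem*, it names any $w\in\mathbb R^n$ and receives some minimizer of $wx$ over $\Omega$. Let $S(n,M)$ be the least number of subproblems with which a deterministic algorithm solves every instance with $C,D\le M$, whichever minimizers it receives. We prove that, for an absolute constant $\varepsilon_0>0$,

$$2\log_5(nM)-\mathrm O\big(\sqrt{\log(nM)}\big)\le S(n,M)\le2\log_5(nM)+4\qquad(n\ge2,\ M\le2^{\varepsilon_0n}).$$

It follows that $S(n,M)=\Theta(\min\{n,\log(nM)\})$ for all $n\ge2$ and $M\ge1$. The displayed upper bound uses only the subproblems $\mathrm Q(\lambda)$ and polynomial additional time. It improves the leading constant of Dinkelbach's algorithm. The lower bound shows that, in this range and model, neither the order nor the leading constant can be improved again.

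## 2 Description of the Triangle Algorithm

The *image* of $x$ is the point $y(x)=(dx,cx)$. For $y=(q,p)$ with $q>0$, write $\rho(y)=p/q$. For any $y=(q,p)$ and $y'=(q',p')$, put

$$[y,y']=pq'-qp'.$$

When $q,q'>0$, this equals $qq'(\rho(y)-\rho(y'))$. If $\rho(G)=\lambda$, then solving $\mathrm Q(\lambda)$ is the same as maximizing $[G,y(x)]$ over $\Omega$.

The algorithm keeps a feasible solution $\bar x$ and a triangle $OBA$, where $O$ is the origin. The image of $\bar x$ lies on $OB$, and the images of all better solutions lie in the triangle. Dinkelbach's parameter would be $\rho(B)$. We move one fifth of the way from $B$ to $A$, and round to keep the numbers short. Let $K=10n^2D^2$.

**Triangle Algorithm**

**Step 1:** Solve $\mathrm Q(0)$ and obtain $\bar x$. If $c\bar x=0$, output $\bar x$ and stop. If $c\bar x>0$, take the segment from $(0,2nC)$ to $A=(2nD,0)$. If $c\bar x<0$, take the segment from $(2nD,0)$ to $A=(0,-2nC)$. Let $B$ be the point of the segment with $\rho(B)=c\bar x/d\bar x$.

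**Step 2:** If $[B,A]<1$, output $\bar x$ and stop.

**Step 3:** Set $\lambda=\lfloor K\rho(\frac45B+\frac15A)\rfloor/K$, and let $G$ be the point of $BA$ with $\rho(G)=\lambda$. Solve $\mathrm Q(\lambda)$ and obtain $x$.

**Step 4:** If $z(\lambda)\ge0$, replace $A$ by $G$. Otherwise replace $\bar x$ by $x$, $B$ by $y(x)$, and $A$ by $\zeta A$, where $\zeta=[G,y(x)]/[G,A]$. Go to Step 2.

## 3 Analysis of the Triangle Algorithm

Write $\Delta=[B,A]$. We call $(\bar x,B,A)$ *valid* if

- $\Delta\ge0$ and the triangle $OBA$ lies in $[0,2nD]\times[-2nC,2nC]$;
- $y(\bar x)$ lies on the segment $OB$;
- the triangle contains the image of every feasible solution whose ratio is less than $\rho(B)$.

All feasible images lie in $[1,nD]\times[-nC,nC]$. If $c\bar x>0$ in Step 1, they also lie above the horizontal axis. Hence Step 1 either outputs an optimal solution or produces a valid triple with $\Delta\le4n^2CD$.

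**Lemma 1** *If the triple is valid and $\Delta<1$, then $\bar x$ is optimal.*

**Proof.** If $x$ were better, then $[y(\bar x),y(x)]$ would be a positive integer. But $[y(\bar x),y(x)]\le[B,y(x)]\le\Delta<1$. //

The main lemma of this section says that $\Delta$ falls by a factor of essentially 5, whatever the sign of $z(\lambda)$.

**Lemma 2** *If the triple is valid and $\Delta\ge1$, then Steps 3 and 4 are well defined and produce a valid triple with $\Delta'\le\Delta/5+2/5$.*

**Proof.** Put $G_t=(1-t)B+tA$, so that $[G_s,G_t]=(t-s)\Delta$ and $\rho(G_t)$ decreases in $t$. If $A$ is on the vertical axis, then $\rho(G_t)\to-\infty$ as $t\to1$. Otherwise

$$\rho(G_{1/5})-\rho(A)\ge\frac{4\Delta/5}{(2nD)^2}>\frac1K.$$

In both cases $G=G_t$ exists, with $1/5\le t<1$.

*Case (i)* Suppose $z(\lambda)\ge0$. No feasible ratio is below $\lambda$, so $(\bar x,B,G)$ is valid. Moreover,

$$\Delta'=[B,G_{1/5}]+[G_{1/5},G]\le\frac\Delta5+\frac{(2nD)^2}{K}=\frac\Delta5+\frac25.$$

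*Case (ii)* Suppose $z(\lambda)<0$. Then $y=y(x)$ has $\rho(y)<\lambda<\rho(B)$. Hence $y=\beta B+\alpha A$ with $\alpha,\beta\ge0$ and $\alpha+\beta\le1$. We obtain

$$0<\zeta=\alpha-\frac{t}{1-t}\beta\le1-\frac54\beta,\qquad
\Delta'=\beta\zeta\Delta\le\beta\Big(1-\frac54\beta\Big)\Delta\le\frac\Delta5.$$

The new triangle lies in the old one. A feasible image $y'$ with $\rho(y')<\rho(y)$ lies in the old triangle, so $y'=\beta'y+\alpha'\zeta A$ with $\alpha',\beta'\ge0$. By the optimality of $x$,

$$(\alpha'+\beta')[G,y]=[G,y']\le[G,y].$$

Since $[G,y]>0$, we have $\alpha'+\beta'\le1$. So the new triple is valid. //

By Lemma 2, $\Delta'-\frac12\le\frac15(\Delta-\frac12)$. Thus Step 3 is executed at most $\lceil\log_5(8n^2CD)\rceil$ times.

The numbers stay short. Each $\lambda$ is a multiple of $1/K$. Also $|\lambda|\le3nC$, because the first coordinate of $G_{1/5}$ is at least $4/5$. The point $B$ is the initial one or an integer point. The line $OA$ is an axis or has an earlier parameter as its slope. The line $BA$ is the initial one, or passes through a feasible image with an earlier parameter as its slope. Hence the coordinates of $A$, $B$ and $G$ are rationals with $\mathrm O(\log(2nM))$ bits. We have proved the following.

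**Theorem 3** *The Triangle Algorithm solves FP with at most $\log_5(n^2CD)+4\le2\log_5(nM)+4$ subproblems $\mathrm Q(\lambda)$. For each subproblem it performs $\mathrm O(n)$ further arithmetic operations on numbers with $\mathrm O(\log(2nM))$ bits.*

## 4 Analysis of Arbitrary Algorithms

The lower bound has two parts. Lemma 4 constructs an adversary in the plane. A general objective function need not depend on $x$ through $y(x)$ alone, and Lemmas 5–7 show that this freedom does not help.

The proof of Lemma 4 borrows Blackwell's rule for controlling a vector sum [3]. It also uses the idea, from Schmidt's game [14], of steering away from one dangerous rational direction at a time.

**Lemma 4** *There is an absolute constant $\kappa$ with the following property. Let $N$ and $k$ be positive integers with $k\le2\log_5N-\kappa\sqrt{\ln N}$. Given $u^1,\dots,u^k\in\mathbb R^2$ one at a time, we can answer each $u^j$ at once with an integer point $y^j\in[1,N]\times[-N,N]$ so that*

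$$\rho(y^i)<\rho(y^j)\quad\text{and}\quad u^jy^j\le u^jy^i\qquad(j<i).$$

**Proof.** By enlarging $\kappa$ we may assume that $N$ is large. Put $L=\ln N$, $H=e^{\sqrt L}$ and $\varepsilon=1/L$. Note that $k\le2L$. Implied constants are absolute and do not depend on $\kappa$.

We keep points $B,A$ with $\Delta=[B,A]>0$, a number $r\ge0$, and the region

$$R=\{\beta B+\alpha A:\ \beta\ge r,\ \alpha\ge0,\ \alpha+\beta\le1\}.$$

Initially $B=(N,0)$, $A=(0,-N)$ and $r=0$. A *move* is given by a nonnegative $2\times2$ matrix $T=(t_{ij})$ with column sums at most 1 and $\det T\ge1/6$. It replaces $(B,A,r)$ by

$$(t_{11}B+t_{21}A,\ \ t_{12}B+t_{22}A,\ \ r/t_{11}).$$

A move multiplies $\Delta$ by $\det T$ and replaces $R$ by a subset. When $r>0$, the integer points of $R$ lie in $[1,N]\times[-N,N]$.

Round $j$ deals with $u=u^j$. It consists of the main move in (i) and the choice of $y^j$ in (iii). Some rounds are preceded by the reset in (ii).

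*(i) The main move.* Its purpose is to reach one of the conditions

$$\text{(a)}\ \ uB\le\min\{0,uA\},\qquad\qquad\text{(b)}\ \ uB\ge0\ \text{ and }\ uA\ge0.$$

If one already holds, take $T$ to be the identity. Otherwise $uA<0$, and we put $\mu=uB/|uA|$. Consider

$$T_1=\begin{pmatrix}1&\frac1{1+\mu}\\0&\frac\mu{1+\mu}\end{pmatrix},\qquad
T_2(s,\zeta)=\begin{pmatrix}s&0\\1-s&\zeta\end{pmatrix}.$$

The first achieves (b) if $\mu>0$. The second achieves (a) if $s(1+\mu)+\zeta\le1$. Assign to each move the vector

$$E(T)=\big(\ln(5\det T),\ \ln(5t_{11}^2)\big).$$

If $\mu\ge1/4$, use $T_1$. If $\mu\le1/5$, use $T_2(1/\sqrt5,1/\sqrt5)$, which is allowed because $2+\mu<\sqrt5$. In all cases so far, $E(T)\ge0$.

If $1/5<\mu<1/4$, we choose between $T_1$ and $T_2=T_2(\frac1{2+2\mu},\frac12)$. The average $\bar E=\frac17E(T_1)+\frac67E(T_2)$ has coordinates

$$\ln5+\tfrac17\ln\mu-\ln(1+\mu)-\tfrac67\ln4,\qquad\ln5-\tfrac{12}7\ln(2+2\mu).$$

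The first decreases for $\mu\ge1/6$ and vanishes at $\mu=1/4$. The second is positive because $(5/2)^{12}<5^7$. Thus $\bar E\ge0$.

One of the two deviations $E(T)-\bar E$ has nonpositive inner product with the sum of the deviations chosen in earlier rounds of this type. We use that move. The deviations are bounded, so the squared length of their sum grows by $\mathrm O(1)$ per round. The length therefore stays $\mathrm O(\sqrt L)$. It follows that the main moves of any $t$ consecutive rounds satisfy

$$\prod\det T\ge5^{-t}e^{-\mathrm O(\sqrt L)},\qquad\prod t_{11}\ge5^{-t/2}e^{-\mathrm O(\sqrt L)}.\tag{1}$$

*(ii) The reset.* Its purpose is to keep the integer points evenly spread relative to the triangle. For $v=\beta B+\alpha A$, put $\hat v=\sqrt\Delta\,(\beta,\alpha)^{\mathsf T}$, and call $\|\hat v\|_2$ the *length* of $v$. In these coordinates $\mathbb Z^2$ is a lattice of determinant 1.

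A product $T$ of moves sends $\hat v$ to

$$\frac1{\sqrt{\det T}}\begin{pmatrix}t_{22}&-t_{12}\\-t_{21}&t_{11}\end{pmatrix}\hat v.\tag{2}$$

It changes lengths by a factor between $1/\omega(T)$ and $\omega(T)$, where $\omega(T)=\|T\|_2/\sqrt{\det T}\ge1$. The function $\omega$ is submultiplicative and is less than 4 for a single move.

We group the rounds into phases. At the start of a phase, let $v$ be a shortest nonzero integer vector and let $\ell$ be its length. The *reset* is the following move. If $|[B,v]|\ge|[A,v]|$, replace $A$ by $(2B+A)/3$. Otherwise replace $B$ by $(B+2A)/3$.

After the reset, $[B,v]$ and $[A,v]$ have the same sign and are within a factor 3 of each other. Hence the coordinates of $\hat v$ have opposite signs, and each has absolute value at least $(\ell/4)/\sqrt{10}\ge\ell/16$.

Let $T$ be the product of the moves made since the reset. The phase ends with the first round after which $\omega(T)\ge H$. A round has two moves, so $\omega(T)\le16H$ throughout. Each completed phase has $\Omega(\sqrt L)$ rounds, so there are $\mathrm O(\sqrt L)$ resets in all.

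No cancellation occurs in (2) for the vector $v$. Its length during the phase is therefore at least $\ell\,\omega(T)/16$, which is at least $\ell$ when the phase ends. An integer vector $v'$ not parallel to $v$ starts the phase with

$$\|\hat v'\|_2^2\ge\|\hat v\|_2\|\hat v'\|_2\ge|[v,v']|\ge1,$$

so its length stays at least $1/(64H)$.

Initially $\ell=1$. By induction, $\ell\ge1/(64H)$ in every phase. So every nonzero integer vector always has length at least $\eta=1/(1024H)$.

At any moment, the shortest such length $\ell'$ is at most 2, by Minkowski's theorem. The integer points lie at spacing $\ell'$ on parallel lines which are $1/\ell'$ apart. Consequently every disc of radius $1/\eta$, measured by the current length, contains an integer point.

*(iii) The choice of $y^j$.* After the main move, raise $r$ to $4/(\varepsilon\eta\sqrt\Delta)$ if it is smaller. We show in (iv) that $r\le1/2$. Consider the following corner of $R$:

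$$\begin{aligned}&\{\beta\ge1-\varepsilon r,\ \alpha\ge0,\ \alpha+\beta\le1\}&&\text{if (a) holds},\\
&\{\beta\ge r,\ \alpha\ge0,\ \alpha+\beta\le(1+\varepsilon)r\}&&\text{otherwise}.\end{aligned}$$

Its inradius exceeds $\varepsilon r\sqrt\Delta/4\ge1/\eta$. So it contains an integer point $y^j=\beta_0B+\alpha_0A$. In both cases $\alpha_0\le\varepsilon r\le\varepsilon\beta_0$.

Finish the round with the *trimming move*, which replaces $B$ by $(1-3\varepsilon)B+2\varepsilon A$ and $A$ by $(1-\varepsilon)A$. Then multiply $r$ by $1+\varepsilon$. In terms of $B,A,r$ before trimming, every point $y=\beta B+\alpha A$ of the new region satisfies

$$\beta\ge(1+\varepsilon)r,\qquad\alpha\ge2\varepsilon\beta>\alpha_0,\qquad\alpha+\beta\le1-\varepsilon.$$

Since $\alpha/\beta>\alpha_0/\beta_0$, we have $\rho(y)<\rho(y^j)$. If (a) holds, then $\alpha+\beta\le\alpha_0+\beta_0$, and so

$$uy=(\alpha+\beta)uB+\alpha(uA-uB)\ge uy^j.$$

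Otherwise (b) holds, and $uy\ge uy^j$ follows from $\beta\ge\beta_0$ and $\alpha\ge\alpha_0$. All later answers lie in the new region, as required.

*(iv) The size of $r$.* The evolution of $(B,A,r)$ does not depend on the points $y^j$. The resets, the trimming moves and the factors $1+\varepsilon$ together affect $\Delta$ and $r$ by a factor $e^{\mathrm O(\sqrt L)}$.

Consider the choice of $y^j$, and suppose that $r$ was last raised to $4/(\varepsilon\eta\sqrt\Delta)$ in round $i\le j$. By (1), at that time $\Delta\ge N^25^{-i}e^{-\mathrm O(\sqrt L)}$. Using (1) again,

$$r\le\frac4{\varepsilon\eta}\cdot\frac{5^{i/2}}N\cdot5^{(j-i)/2}e^{\mathrm O(\sqrt L)}\le\frac{5^{k/2}}Ne^{\mathrm O(\sqrt L)}.$$

This is at most $1/2$ if $\kappa$ is large enough. //

To realize these points as images of 0-1 vectors, we need two rounding lemmas. The first is the linear algebra argument of Beck and Fiala [2].

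**Lemma 5** *Let $I$ be a finite set and $\xi,u^1,\dots,u^k\in[-1,1]^I$. There is $\sigma\in\{-1,1\}^I$ which agrees with $\xi$ wherever $|\xi_l|=1$ and satisfies $|u^j(\sigma-\xi)|\le2j$ for all $j$.*

**Proof.** Start from $\xi$. While $f\ge1$ coordinates lie in $(-1,1)$, move these coordinates in a nonzero direction orthogonal to all $u^j$ with $j<f$, until one reaches $\pm1$. The product with $u^j$ is constant while $f>j$. Afterwards at most $j$ coordinates change, each by at most 2 in total. //

The second lemma meets a subset sum equation exactly, with errors of the same order in the other directions. Its proof adapts Banaszczyk's use of positive Fourier transforms [1]. For Fourier methods in discrepancy theory, see also [8].

**Lemma 6** *There are absolute constants $\delta,\delta'\in(0,1)$ and $\Lambda>0$ such that, whenever positive integers $m,M$ satisfy $\ln(2mM)\le\delta'm$, some $b\in\{1,\dots,M\}^m$ has the following property. Let $J\subseteq\{1,\dots,m\}$ with $|J|\ge(1-\delta)m$, let $u^1,\dots,u^k\in[-1,1]^J$, and let $t$ be an integer with $|t|\le M$. Then there is $\chi\in\{-1,0,1\}^J$ with*

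$$\sum_{l\in J}b_l\chi_l=t\qquad\text{and}\qquad|u^j\chi|\le\Lambda j\quad\text{for all }j.$$

**Proof.** We fix $\delta$ first and then take $\delta'$ sufficiently small, which also forces $m$ to be large.

Choose the $b_l$ independently and uniformly, and let $1/(2M)\le|\theta|\le\pi$. If $|\theta|\ge2\pi/M$, then

$$|\mathbb E\cos\theta b_l|\le\frac1{M|\sin(\theta/2)|}\le\frac12.$$

Otherwise $|\theta|b_l/2\in[1/16,\pi/2]$ with probability at least $1/6$. For $M=1$ this always holds, and for $M\ge2$ it holds whenever $M/4<b_l\le M/2$. In all cases

$$\mathbb E\sin^2(\theta b_l/2)\ge4\delta,\qquad\text{where }\ \delta=\tfrac1{24}\sin^2\tfrac1{16}.$$

By Hoeffding's inequality, $\sum_l\sin^2(\theta b_l/2)<3\delta m$ has probability at most $e^{-2\delta^2m}$. The sum is $mM$-Lipschitz in $\theta$. A union bound over $\mathrm O(M/\delta)$ values of $\theta$ gives a vector $b$ for which the sum is at least $2\delta m$ on the whole range. Fix this $b$. For every admissible $J$,

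$$\sum_{l\in J}\sin^2(\theta b_l/2)\ge\delta m\qquad\Big(\frac1{2M}\le|\theta|\le\pi\Big).\tag{3}$$

From now on $b$ is restricted to $J$, and norms are Euclidean. Let $\gamma=\sqrt{\delta/48}$, and let $U$ be the matrix with rows $\gamma j^{-3/4}u^j$. Its columns satisfy $\|U_l\|^2\le\gamma^2\sum_jj^{-3/2}\le\delta/16$.

Let $\chi$ have independent entries equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. For $s\in\mathbb Z$ and $v\in\mathbb R^k$, define

$$F(s,v)=\mathbb E\big[\mathbf 1\{b\chi=s\}\,e^{-\|U\chi-v\|^2/2}\big],\qquad F_0=F(0,0)>0.$$

Let $\theta$ be uniform on $[-\pi,\pi]$, let $g$ be an independent standard Gaussian vector in $\mathbb R^k$, and put $\varphi_l=\theta b_l+g\cdot U_l$. Fourier inversion gives

$$F(s,v)=\mathbb E\big[W\cos(\theta s+g\cdot v)\big],\qquad W=\prod_{l\in J}\cos^2(\varphi_l/2)\ge0.$$

In particular, $F(s,v)\le F_0$. Let $\nu$ be the probability measure with density $W/F_0$ relative to the law of $(\theta,g)$. We show that $\theta$ is usually small under $\nu$.

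First, summing over $s$ and applying Jensen's inequality,

$$(2mM+1)F_0\ge\mathbb E\,e^{-\|U\chi\|^2/2}\ge e^{-\delta m/64}.$$

On the event $\sum_l\sin^2(\varphi_l/2)\ge\delta m/4$ we have $W\le e^{-\delta m/4}$. So this event has $\nu$-probability at most $e^{-\delta m/4}/F_0\le1/16$.

Second, by the symmetry $\chi\mapsto-\chi$,

$$F(0,v)=e^{-\|v\|^2/2}\,\mathbb E\big[\mathbf 1\{b\chi=0\}\,e^{-\|U\chi\|^2/2}\cosh(v\cdot U\chi)\big]\ge e^{-\|v\|^2/2}F_0.$$

Hence $\mathbb E_\nu\sin^2(g\cdot v/2)=\frac12(1-F(0,v)/F_0)\le\|v\|^2/4$. Take $v=U_l$ and sum over $l$. By Markov's inequality, the event $\sum_l\sin^2(g\cdot U_l/2)\ge\delta m/4$ also has $\nu$-probability at most $1/16$.

Outside these two events,

$$\sum_l\sin^2(\theta b_l/2)\le2\sum_l\sin^2(\varphi_l/2)+2\sum_l\sin^2(g\cdot U_l/2)<\delta m,$$

so $|\theta|<1/(2M)$ by (3). Since $|t|\le M$,

$$F(t,0)/F_0=\mathbb E_\nu\cos\theta t\ge\tfrac78\cos\tfrac12-\tfrac18>\tfrac12.\tag{4}$$

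Finally, the vectors $\chi$ with $v\cdot U\chi>\|v\|^2$ contribute to $F(t,0)$ at most

$$e^{-\|v\|^2}\,\mathbb E\big[\mathbf 1\{b\chi=t\}\,e^{-\|U\chi\|^2/2+v\cdot U\chi}\big]=e^{-\|v\|^2/2}F(t,v)\le e^{-\|v\|^2/2}F_0.$$

Apply this with $v$ equal to $\pm3j^{1/4}$ times the $j$th unit vector, for each $j$. These contributions total at most $2F_0\sum_je^{-9\sqrt j/2}<F_0/2$. By (4), some $\chi$ with $b\chi=t$ has $|(U\chi)_j|\le3j^{1/4}$ for all $j$. This proves the lemma with $\Lambda=3/\gamma$. //

The next lemma is the link to general objective functions. It lets an adversary treat each of them as a multiple of one fixed weight vector.

**Lemma 7** *Let $m,M,b$ be as in Lemma 6, and put $a=(b,-b,M\mathbf 1,-M\mathbf 1)\in\mathbb Z^{4m}$. Let $h,k$ be positive integers with $h\ge2\Lambda+8$ and $11hk\le\delta m$. Consider $k$ rounds of the following form. In round $i$ we receive $w^i\in\mathbb R^{4m}$ and announce a number $\mu_i$. We then receive an integer $t_i$ with $|t_i|\le hM$ and announce $x^i\in\{0,1\}^{4m}$. We can play so that $ax^i=t_i$ for all $i$, and*

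$$(w^j-\mu_ja)x^j\le(w^j-\mu_ja)x^i\qquad(j<i).$$

**Proof.** Put $s_i=9h(k-i)$. In round $i$, solve the linear program

$$\text{minimize }\ w^i\xi\quad\text{subject to }\ a\xi=0,\quad\|\xi\|_1\le s_i,\quad\|\xi\|_\infty\le1.$$

Take an optimal $\xi^i$ with the fewest entries outside $\{-1,0,1\}$. There are at most two such entries. Otherwise we could move three of them, preserving $a\xi$, $\|\xi\|_1$ and optimality, until one became an integer. So $\xi^i$ has at most $s_i+2\le9hk$ nonzero entries.

By linear programming duality, $w^i$ is a sum of three vectors, each minimized at $\xi^i$ over one of the three constraint sets. That is,

$$w^i=\mu_ia+\tau_iu^i+v^i,$$

where $\tau_i\ge0$, $\|u^i\|_\infty\le1$, and

$$\tau_iu^i\xi^i=-\tau_is_i,\qquad v^i\xi^i=-\|v^i\|_1.\tag{5}$$

We announce this $\mu_i$. Given $t_i$, we construct $\sigma^i\in\{-1,1\}^{4m}$ which agrees with $\xi^i$ wherever $|\xi^i_l|=1$ and satisfies

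$$a\sigma^i=2t_i,\qquad|u^j(\sigma^i-\xi^i)|\le3h(i-j+1)\quad(j\le i).\tag{6}$$

Among the last $2m$ coordinates, choose $2h$ at which $\xi^i$ vanishes. Give them the values $\operatorname{sign}(a_l)\,t_i/(hM)$. The resulting vector $\xi'\in[-1,1]^{4m}$ has $a\xi'=2t_i$ and $\|\xi'-\xi^i\|_1\le2h$.

Let $J=\{l\le m:\xi^i_l=\xi^i_{m+l}=0\}$, so that $|J|\ge(1-\delta)m$. Let $I$ be the set of coordinates outside $J\cup(m+J)$. We define $\sigma=\sigma^i$ in three parts.

1. On $I$, round $\xi'$ by Lemma 5, using the restrictions of $a/M,u^i,u^{i-1},\dots,u^1$ in this order. The error for $u^j$ is at most $2(i-j+2)\le4(i-j+1)$. The entries of $a$ on $I$ sum to zero, so $t=t_i-\frac12\sum_{l\in I}a_l\sigma_l$ is an integer. The error bound for $a/M$ gives $|t|\le M$.

2. Apply Lemma 6 to $t$ and the vectors $\big(\frac12(u^j_l-u^j_{m+l})\big)_{l\in J}$, in the order $j=i,\dots,1$. Where $\chi_l\ne0$, set $(\sigma_l,\sigma_{m+l})=(\chi_l,-\chi_l)$. These coordinates contribute $2t$ to $a\sigma$. Their contribution to $u^j\sigma$ has absolute value at most $2\Lambda(i-j+1)$.

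3. Where $\chi_l=0$, give $\sigma_l$ and $\sigma_{m+l}$ a common sign. Choose these signs by applying Lemma 5 to the zero vector and the vectors $\big(\frac12(u^j_l+u^j_{m+l})\big)_l$, in the same order. These coordinates contribute nothing to $a\sigma$. Their contribution to $u^j\sigma$ has absolute value at most $4(i-j+1)$.

Thus $a\sigma=2t_i$, and the total error for $u^j$ is at most $2h+(2\Lambda+8)(i-j+1)$. This proves (6).

Now let $j<i$. We have $u^j\xi^i\ge-s_i$ and $s_j-s_i=9h(i-j)\ge3h(i-j+2)$. So (5) and (6) give

$$\tau_ju^j\sigma^j\le\tau_j(-s_j+3h)\le\tau_j\big(-s_i-3h(i-j+1)\big)\le\tau_ju^j\sigma^i.$$

By (5), $\xi^j_l=-\operatorname{sign}(v^j_l)$ wherever $v^j_l\ne0$, and $\sigma^j$ keeps these entries. Hence $v^j\sigma^j=-\|v^j\|_1\le v^j\sigma^i$. Adding the two inequalities gives $(w^j-\mu_ja)\sigma^j\le(w^j-\mu_ja)\sigma^i$. Since the entries of $a$ sum to zero, $x^i=(\sigma^i+\mathbf 1)/2$ has the required properties. //

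We now combine Lemmas 4 and 7. Let $n$ be large, let $M\le2^{\varepsilon_0n}$, and put

$$m=\lfloor n/8\rfloor,\qquad h=\Big\lfloor\frac{\delta m}{22\log_5(nM)}\Big\rfloor,\qquad N=hM,\qquad k=\big\lfloor2\log_5N-\kappa\sqrt{\ln N}\big\rfloor.$$

If $\varepsilon_0$ is small enough, then $\ln(2mM)\le\delta'm$ and $h\ge2\Lambda+8$. Since $N\le nM$, we also have $11hk\le\delta m$. Moreover, $N$ is at least a constant times $nM/\log(nM)$. So $k\ge2$ and

$$k\ge2\log_5(nM)-\mathrm O\big(\sqrt{\log(nM)}\big).$$

Take two blocks of $4m$ variables, and set $d=(a,0)$ and $c=(0,a)$. Any remaining variables have zero coefficients and are zero in all the vectors below.

Suppose that an algorithm always stops within $k-1$ subproblems. By adding dummy subproblems, we may assume that it solves exactly $k-1$. We answer its $i$th objective $w^i$ as follows.

Apply Lemma 7 separately to the two blocks of $w^i$, obtaining numbers $\mu_i$ and $\mu_i'$. Give $(\mu_i,\mu_i')$ to Lemma 4, obtaining $y^i$. Return the two coordinates of $y^i$ to the two copies of Lemma 7. This produces $x^i\in\{0,1\}^n$ with $y(x^i)=y^i$, and in particular $dx^i>0$. Answer with a minimizer of $w^ix$ over $\{x^1,\dots,x^i\}$. After the last subproblem, construct $x^k$ in the same way from $w^k=0$.

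For $j<i$, the two lemmas give

$$w^j(x^i-x^j)\ge(\mu_j,\mu_j')\cdot(y^i-y^j)\ge0.$$

Hence all answers are correct both for $\Omega=\{x^1,\dots,x^{k-1}\}$ and for $\Omega=\{x^1,\dots,x^k\}$. The ratios decrease strictly, so the unique optimal solutions of these instances are $x^{k-1}$ and $x^k$, respectively. The algorithm fails on one of them. Therefore $S(n,M)\ge k$.

Since $S(n,M)$ is nondecreasing in $M$, it is at least a constant times $n$ when $M>2^{\varepsilon_0n}$. Conversely, $S(n,M)\le n$ by ordinary binary search. Indeed, the ratios $cx/dx$ with $x\in\{0,1\}^n$ and $dx>0$ form a list of at most $2^n-1$ numbers containing $\lambda^*$, and each $\mathrm Q(\lambda)$ gives a three-way comparison with $\lambda^*$.

Bounded values of $n\ge2$ are absorbed in the constants, since $1\le S(n,M)\le n$. Together with Theorem 3, this gives the main result.

**Theorem 8** *There is an absolute constant $\varepsilon_0>0$ such that, for $n\ge2$ and $1\le M\le2^{\varepsilon_0n}$, the least worst-case number of subproblems over deterministic algorithms with arbitrary linear objective functions satisfies*

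$$2\log_5(nM)-\mathrm O\big(\sqrt{\log(nM)}\big)\le S(n,M)\le2\log_5(nM)+4.$$

*For all $n\ge2$ and $M\ge1$, we have $S(n,M)=\Theta(\min\{n,\log(nM)\})$.*

## 5 Discussions

The gain in Theorem 3 cannot be obtained by a better analysis of Dinkelbach's algorithm. For $n\ge2$ and $M\le2^{n/4}$, the worst case of that algorithm, started at $\lambda^1=nC$, is $\log_2(nM)+\mathrm O(1)$.

For the upper bound, note that $|z(\lambda^r)|\,dx^{r-1}=[y(x^{r-1}),y(x^r)]$ is an integer between 1 and $2n^2CD$ in each iteration $r\ge2$ before the last. Both $|z(\lambda^r)|$ and $dx^r$ are nonincreasing. So Radzik's product $|z(\lambda^r)|\,dx^r$ is at most $2n^2CD$ at $r=2$, and at least 1 in all but the last two iterations. His factor 4 then gives the bound.

For the lower bound, take the images

$$y^j=\big(q_j,\,-(j-1)q_j\big),\qquad q_j=2^{k+1-j}-1\qquad(1\le j\le k).$$

Since $q_j>2q_{j+1}$, the unique minimizer is $y^1$ for $\lambda\ge1$, and $y^{j+1}$ for $\lambda=\rho(y^j)=1-j$ with $j<k$. So Dinkelbach's algorithm visits all $k$ points. Their coordinates have absolute value at most $2^k$. Represent each coordinate with $\lfloor n/2\rfloor$ variables, whose weights, up to sign, are the powers of two not exceeding $M$ followed by copies of $M$. This allows $k=\log_2(nM)-\mathrm O(1)$. Thus, in the range $M\le2^{\min\{\varepsilon_0,1/4\}n}$, Dinkelbach's algorithm is asymptotically worse than the optimum by the factor $\log_45\approx1.161$.

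The lower bound concerns deterministic algorithms which know $\Omega$ only through the subproblems. It does not cover randomized algorithms, or methods that use the structure of a particular feasible region. It also treats $C$ and $D$ through their common bound $M$. When they are very unequal, the estimate $\log_5(n^2CD)$ need not be optimal, as Radzik's refined bound shows.

For $M>2^{\varepsilon_0n}$, Theorem 8 determines only the order of $S(n,M)$, and the binary search giving $S(n,M)\le n$ uses an exponentially long list. We leave open whether $\mathrm O(n)$ subproblems suffice for all $M$ with polynomial additional time.
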